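\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\polylog}{\mathrm{polylog}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\title{An Exact Field Threshold for Gibbs Sampling\\ on Graphs of Bounded Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a star with $n$ vertices, Gibbs sampling (Glauber dynamics) for the zero-field Ising model takes exponential time at every fixed inverse temperature $\beta>0$. Sparsity alone therefore does not give rapid mixing. We ask how strong a uniform external field $h\ge0$ must be to make vertices of large degree harmless.

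For the ferromagnetic model on the class of $k$-degenerate graphs, in which every subgraph has a vertex of degree at most $k$, the threshold is exactly $h=k\beta$. If $h\ge k\beta$, the mixing time on every such graph is at most $Cn^{14}$, where $C$ is an absolute constant. This holds at every temperature and for every maximum degree. If $0\le h<k\beta$, some of these graphs need exponential time. The upper bound extends to every ferromagnetic Ising model whose vertices can be ordered so that each field is at least the total coupling to later vertices.

We also find the field that removes the slowdown caused by large degrees in $G(n,d/n)$. For fixed $d,\beta>0$ with $d\tanh\beta<1$ and fixed $h$, with high probability the mixing time is at most $n\,\polylog(n)$ when $h\ge\beta$, and is $n^{1+\Theta(1/\log\log n)}$ when $0\le h<\beta$.
\end{abstract}

\section{Introduction}

A single vertex of large degree can trap a Gibbs sampler. Its neighbors tend to copy its spin, and together they then hold that spin in place. For this reason conditions for rapid mixing usually restrict the largest degrees of the graph, even when the graph has few edges.

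Mossel and Sly~\cite{MS09} weakened this restriction for the Ising model at high temperature. They require neighborhoods of logarithmic radius to be nearly trees, and the degrees along each path of logarithmic length to sum to $O(\log n)$. This covers the random graph $G(n,d/n)$. They also observed that large degrees still have a cost there: in zero field, the stars of $G(n,d/n)$ force a mixing time of $n^{1+\Omega(1/\log\log n)}$.

Their upper bounds tolerate external fields but make no use of them. Here we ask whether a field can take the place of the assumptions on degrees. One might expect that a vertex of degree $\Delta$ needs a field of order $\beta\Delta$. We show that a field of the order of $\beta$ times the largest \emph{average} degree of a subgraph is enough, and we find the exact threshold in terms of degeneracy. The graph need not be tree-like, and the temperature is arbitrary.

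The rest of the introduction gives the definitions, the results, the easy lower bounds and an outline of the argument. The upper bounds are proved in Section~\ref{sec:proofs}. We have made no effort to lower the exponents.

\subsection{The Ising Model}

\begin{definition}
Let $V$ be a set of $n$ vertices, with couplings $\beta_{uv}=\beta_{vu}\ge0$, $\beta_{vv}=0$, and fields $h_v\ge 0$. The (ferromagnetic) Ising model is the distribution on $\{\pm\}^V$ given by
\[
\mu(\sigma)=\frac1Z\exp\Big(\sum_{\{u,v\}}\beta_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big).
\]
The homogeneous model on a graph has coupling $\beta$ on edges, coupling $0$ on other pairs, and field $h$ at every vertex.
\end{definition}

We write $\beta(A,B)=\sum_{u\in A,\,v\in B}\beta_{uv}$ and $h(A)=\sum_{v\in A}h_v$. The mean of $f$ under $\mu$ is $\mu(f)$. The configuration obtained from $\sigma$ by flipping the spins in $C$ is $\sigma^C$, and $\sigma^v=\sigma^{\{v\}}$. The model \emph{induced} on $S\subset V$ is obtained by deleting all other vertices.

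\subsection{Gibbs Sampling}

An \emph{update} at $v$ resamples $\sigma_v$ given the other spins. The new spin is $+$ with probability $1/(1+e^{-2\ell_v})$, where $\ell_v=h_v+\sum_u\beta_{uv}\sigma_u$. Each step of the Gibbs sampler updates a uniformly chosen vertex. The mixing time $\tau_{mix}$ is the number of steps after which the total variation distance to $\mu$ is at most $1/(2e)$ from every starting state.

The theorems count steps, but the proofs use continuous time, in which each vertex is updated at rate $1$. Let $L$ be the generator and $H_t=e^{tL}$. The Dirichlet form is $\cE(f,g)=-\mu(fLg)=\sum_v\cE_v(f,g)$, where
\begin{equation}\label{eq:dirichlet}
\cE_v(f,g)=\sum_{z:\,z_v=-}c_v(z)\big(f(z^v)-f(z)\big)\big(g(z^v)-g(z)\big),
\qquad \frac1{c_v(z)}=\frac1{\mu(z)}+\frac1{\mu(z^v)}.
\end{equation}
We put $\cE(f)=\cE(f,f)$. The relaxation time is $\tau=\sup_f\Var(f)/\cE(f)$. We use two standard bounds~\cite{LP}: $\tau_{mix}\ge n\tau-1$, and the continuous time mixing time is at most $\tau(1+\frac12\log(1/\min_\sigma\mu(\sigma)))$.

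\subsubsection{Monotonicity}

Order configurations coordinatewise. For nonnegative couplings the following facts are classical~\cite{LP}.
\begin{itemize}
\item The update operator $f\mapsto\mu(f\mid\sigma_{V\setminus v})$ maps increasing functions to increasing functions. Hence so does $H_t$.
\item Increasing functions are positively correlated (the FKG inequality), and their means increase with the fields. In particular $\mu(\sigma_v=+)\ge1/2$ when all fields are nonnegative.
\item The chains from all starting states can be run with common updates so that their order is preserved. Under this \emph{monotone coupling}, all chains agree once the chains $X^+_t$ and $X^-_t$, started from all $+$ and all $-$, have met.
\end{itemize}

\subsection{Degenerate Graphs and Random Graphs}

A graph is \emph{$k$-degenerate} if each of its nonempty subgraphs has a vertex of degree at most $k$. If the largest average degree of a subgraph is $\bar d$, then the least such $k$ lies between $\bar d/2$ and $\bar d$. Forests are $1$-degenerate, planar graphs are $5$-degenerate, and graphs of treewidth $k$ are $k$-degenerate. In each of these classes the maximum degree can be $n-1$. We need a weighted version of this notion.

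\begin{definition}
An Ising model is \emph{peelable} if every nonempty $S\subset V$ contains a vertex $v$ with $h_v\ge\beta(v,S)$. Equivalently, the vertices can be numbered $1,\dots,n$ so that
\begin{equation}\label{eq:peel}
h_v\ge\sum_{w>v}\beta_{vw}\qquad\text{for all }v.
\end{equation}
\end{definition}

The numbering is found by repeatedly removing such a vertex. The homogeneous model on a $k$-degenerate graph is peelable whenever $h\ge k\beta$.

In $G(n,d/n)$ each pair of vertices is an edge independently with probability $d/n$. \emph{With high probability} means with probability tending to $1$ as $n\to\infty$.

\subsection{Our Results}

\begin{theorem}\label{thm:degenerate}
Let $k\ge1$ be an integer, and consider the homogeneous model with $\beta>0$ and $h\ge0$.
\begin{itemize}
\item If $h\ge k\beta$, then $\tau_{mix}\le Cn^{14}$ on every $k$-degenerate graph with $n$ vertices, where $C$ is an absolute constant.
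\item If $h<k\beta$, there is $c=c(k,\beta,h)>0$ such that $\tau_{mix}\ge e^{cn}$ on the $k$-degenerate graph $K_{k,n-k}$ for all large $n$.
\end{itemize}
\end{theorem}

Thus the threshold for the class of all trees is $h=\beta$. Since $K_{k,n-k}$ has treewidth at most $k$, the threshold for treewidth at most $k$ is $h=k\beta$. In each case the threshold value itself belongs to the fast regime. The upper bound comes from the following theorem.

\begin{theorem}\label{thm:general}
Every peelable Ising model on $n$ vertices has $\tau_{mix}\le15000\,n^{14}$.
\end{theorem}

The couplings here may be arbitrarily large or small and may depend on $n$. Proposition~\ref{prop:converse} below gives a converse.

The degeneracy of $G(n,d/n)$ grows with $d$. In the high temperature regime, however, the threshold for trees is the one that matters.

\begin{theorem}\label{thm:random}
Fix $d,\beta>0$ with $d\tanh\beta<1$, and fix $h\ge0$. With high probability the homogeneous model on $G(n,d/n)$ satisfies
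\[
\tau_{mix}\le n(\log n)^{C}\quad\text{if }h\ge\beta,
\qquad\qquad
\tau_{mix}=n^{1+\Theta(1/\log\log n)}\quad\text{if }h<\beta,
\]
where $C$ and the implied constants depend on $d$, $\beta$ and $h$.
\end{theorem}

The upper bound for $h<\beta$ is Theorem 2 of~\cite{MS13}, and the lower bound adapts the star argument of~\cite{MS09}. The new content is the case $h\ge\beta$.

\subsection{Related Work and Open Problems}

Mossel and Sly~\cite{MS13} proved that, for all fields, the mixing time is $O(n\log n)$ on graphs of maximum degree $\Delta$ when $(\Delta-1)\tanh\beta<1$. Hayes~\cite{Hayes} used degeneracy through the spectral radius. His condition still requires $\beta\to0$ as $\Delta\to\infty$. On trees of bounded degree, mixing is polynomial at every temperature, with an exponent depending on $\beta$ and $\Delta$~\cite{BKMP}. The effect of fields and boundary conditions on regular trees is studied in~\cite{MSW}.

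Large fields are known to help. Path coupling gives rapid mixing when $h\ge\Delta\beta+\frac12\log\Delta$~\cite{HLPRW}, and Paliy and Sohn~\cite{PS} treat large fields under spectral assumptions on the interactions.

The closest result to ours is that of Feng, Guo and Yang~\cite{FGY}. They prove mixing bounds of $n\,\polylog(n)$, and of $n^3\polylog(n)$ in a wider range, for a family of ferromagnetic two-spin systems with unbounded degrees. In our notation their hypotheses require the nonzero couplings to be bounded below, and $h_v\ge\beta(v,V)-O(1)$ for all $v$. So each coupling is paid for by the fields at both of its ends, and with a fixed uniform field the degrees must be bounded. In~\eqref{eq:peel} only one end pays, and a vertex of huge degree may have no field at all. Their bounds are much sharper where they apply, and Theorem~\ref{thm:general} does not cover the $O(1)$ deficit that they allow.

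Our results concern the Gibbs sampler itself. Other algorithms sample any ferromagnetic Ising model with nonnegative fields in polynomial time~\cite{JS,GuJ,FGW}. They use different state spaces or nonlocal moves, and so they avoid the following bottleneck.

\begin{proposition}\label{prop:lower}
If $0\le h<k\beta$, there is $c>0$ such that the homogeneous model on $K_{k,s}$ has $\tau\ge e^{cs}$ for all large $s$.
\end{proposition}

\begin{proof}
Let $A$ be the event that the $k$ vertices on the first side are all $-$. Then $\mu(A)\le1/2$, so $\Var(1_A)\ge\mu(A)/2$. Given $A$, the other $s$ spins are independent with mean $-2a$, where $a=\frac12\tanh(k\beta-h)>0$. By Hoeffding's inequality their sum exceeds $-as$ with probability at most $e^{-a^2s/2}$. When the sum is at most $-as$, an update on the first side gives $+$ with probability at most $e^{2h-2\beta as}$. Hence
\[
\cE(1_A)\le k\mu(A)\big(e^{-a^2s/2}+e^{2h-2\beta as}\big). \qedhere
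\]
\end{proof}

This proves the second part of Theorem~\ref{thm:degenerate}. It also proves the lower bound in Theorem~\ref{thm:random}. Indeed, with high probability some component of $G(n,d/n)$ is a star with $s=\Omega(\log n/\log\log n)$ leaves~\cite{MS09}, and then $\tau_{mix}\ge ne^{cs}-1$ when $h<\beta$.

Peelability is preserved by passing to an induced model. It is also preserved by a change of temperature, that is, by multiplying all couplings and fields by the same $t>0$. It is exactly the condition for a mixing bound that survives both operations.

\begin{proposition}\label{prop:converse}
If a model is not peelable, then it has an induced model whose mixing time at parameters $(t\beta_{uv},th_v)$ tends to infinity as $t\to\infty$.
\end{proposition}

\begin{proof}
Choose a nonempty $S$ with $h_v<\beta(v,S)$ for all $v\in S$. In the model induced on $S$, the all $-$ state has stationary probability at most $1/2$. An update at $v$ leaves this state with probability at most $e^{-2t(\beta(v,S)-h_v)}$.
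\end{proof}

The exponent in Theorem~\ref{thm:general} cannot be smaller than $2$. Take a path with $h=\beta=2\log n$, started from all $-$. With high probability, during the first $n^2$ steps no interior vertex with two $-$ neighbors is updated to $+$. The $+$ spins must then spread from the two ends, and each step reaches a new vertex with probability at most $2/n$. So the middle spin stays $-$ for $\Omega(n^2)$ steps. We know of no peelable examples with a large relaxation time.

\begin{conjecture}
The relaxation time of a peelable model is bounded by an absolute constant.
\end{conjecture}

Another open problem is to find the threshold for planar graphs. Since $K_{2,n-2}$ is planar, Theorem~\ref{thm:degenerate} places it between $2\beta$ and $5\beta$.

\subsection{Proof Technique}

The argument has five steps.
\begin{itemize}
\item We bound $\mu(|f-\mu(f)|)$ by the effect on $f$ of flipping one cluster of the Edwards--Sokal coupling~\cite{ES}. This is an $L^1$ form of the argument of Guo and Jerrum~\cite{GuJ}, which combines the paths of Jerrum and Sinclair~\cite{JS} with the coupling of Grimmett and Janson~\cite{GrJ}. We include the short proof.

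\item We flip each cluster one spin at a time, in decreasing order of the numbering~\eqref{eq:peel}. We show that the resulting load on configurations has $L^2$ norm at most $1$, whatever the degrees and couplings. This is the main new estimate. It gives an $L^1$--$L^2$ Poincar\'e inequality.

\item Such an inequality controls the dynamics only near equilibrium. Monotonicity lets us apply it along a sequence of increasing fields. Weak Poincar\'e inequalities were combined with annealing by Huang, Mohanty, Rajaraman and Wu~\cite{HMRW}, and also with monotonicity by Galanis and \v{S}tefankovi\v{c}~\cite{GS}.

\item The hard starting state is all $-$. We release its vertices in increasing order. Even when all later vertices are frozen at $-$, the earlier ones form a peelable model. So the next vertex turns $+$ with probability at least $1/2$, however large its degree. To hold it at $+$ while its neighbors respond, we use the observation behind the censoring inequality of Peres and Winkler~\cite{PW}: updates preserve monotone densities.

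\item On $G(n,d/n)$ we surround each vertex by a block of polylogarithmic size. The block is grown until no boundary condition can lower the fields in its core. We then combine Theorem~\ref{thm:general} with the local-to-global theorem of~\cite{MS13}. Adaptively grown blocks, of a different kind, are used with a variant of that theorem in~\cite{FGY}.
\end{itemize}

\section{Proofs}\label{sec:proofs}

Until the end of Section~\ref{sec:main} we take $V=\{1,\dots,n\}$ and assume~\eqref{eq:peel}.

\subsection{Flipping Clusters}

Add a vertex $0$ with $\sigma_0=+$ and $\beta_{0v}=h_v$. Given $\sigma\sim\mu$, declare each pair $e\subset V\cup\{0\}$ with equal spins \emph{open} independently with probability $1-e^{-2\beta_e}$. Let $\omega$ be the set of open pairs. Its connected components are the \emph{clusters}, and $c(\omega)$ is their number. By~\cite{ES}, the law of $\omega$ is
\[
\phi(\omega)\propto2^{c(\omega)}\prod_{e\in\omega}(e^{2\beta_e}-1),
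\]
and given $\omega$ the clusters that avoid $0$ have independent uniform signs. Define
\[
\Psi(f)=\E\sum_{C}|f(\sigma)-f(\sigma^C)|,
\]
where the sum is over the clusters with spin $-$.

\begin{lemma}\label{lem:cluster}
For every $f$ we have $\mu(|f-\mu(f)|)\le5n^3\,\Psi(f)$.
\end{lemma}

\begin{proof}
For any set of pairs $\omega$, let $F(\omega)$ be the average of $f$ over the configurations that are constant on its clusters and have $\sigma_0=+$. Thus $F(\omega)=\E[f\mid\omega]$. For a cluster $C\not\ni0$ put
\[
\psi_C(\omega)=\tfrac12\E\big[|f(\sigma)-f(\sigma^C)|\,\big|\,\omega\big],
\]
so that $\Psi(f)=\E\sum_{C\not\ni0}\psi_C$. Resampling the signs of these clusters one at a time gives a conditionally independent copy of $\sigma$. The expected absolute change of $f$ at the step for $C$ is $\psi_C$. Therefore
\begin{equation}\label{eq:within}
\E|f(\sigma)-F(\omega)|\le\Psi(f).
\end{equation}

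For $e=\{x,y\}$ let $\delta_e(\omega)=|F(\omega\cup\{e\})-F(\omega)|$. This vanishes if $x$ and $y$ are in the same cluster. Otherwise one of their two clusters, say $C$, avoids $0$, and $F(\omega\cup\{e\})=\E[(1+\sigma_x\sigma_y)f\mid\omega]$. Flipping $C$ changes the sign of $\sigma_x\sigma_y$, so $\delta_e(\omega)=|\E[\sigma_x\sigma_yf\mid\omega]|\le\psi_C(\omega)$. Thus
\begin{equation}\label{eq:edge}
\phi(\delta_e)\le\Psi(f).
\end{equation}

We next join two independent samples of $\phi$ by a path. Put $t_e=\tanh\beta_e$. For two sets of pairs $\eta,\xi$ define
\[
w(\eta,\xi)=\prod_{e\in\eta}t_e\prod_{e\in\xi}t_e\prod_{e\notin\xi}(1-t_e).
\]
Let $\partial\eta$ be the set of vertices of odd degree in $\eta$, and let $Z_A$ be the total weight of the $(\eta,\xi)$ with $\partial\eta=A$.

For fixed $\eta\subset\omega$, the sum of $w(\eta,\xi)$ over all $\xi$ with $\eta\cup\xi=\omega$ is $\prod_{e\in\omega}t_e\prod_{e\notin\omega}(1-t_e)$. There are $2^{|\omega|-(n+1)+c(\omega)}$ sets $\eta\subset\omega$ with $\partial\eta=\emptyset$. For any other value of $\partial\eta$ the count is either the same or zero. Since $2t_e/(1-t_e)=e^{2\beta_e}-1$, we obtain
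\begin{equation}\label{eq:sources}
\sum_{\partial\eta=A,\ \eta\cup\xi=\omega}w(\eta,\xi)\le Z_\emptyset\,\phi(\omega),
\end{equation}
with equality for $A=\emptyset$. In particular $Z_A\le Z_\emptyset$.

Draw $(\eta,\xi)$ and $(\eta',\xi')$ independently, with probability proportional to $w$, subject to $\partial\eta=\partial\eta'=\emptyset$. Split $\eta\triangle\eta'$ into edge-disjoint cycles. List the pairs outside $\eta\triangle\eta'$ first, and then go around the cycles one after another. Make all these choices as functions of $\eta\triangle\eta'$ alone. In this order, exchange the status of each pair between $(\eta,\xi)$ and $(\eta',\xi')$.

Let $\omega_e$ and $\omega_e'$ be the union of the two sets in the first sample, just before and just after the exchange at $e=\{x,y\}$. They differ at most at $e$. At either moment the two samples have the same set $A$ of odd vertices, and $A$ is empty or is a pair containing $x$ or $y$. There are $2n$ such sets. The exchange preserves the product of the two weights. It is injective, because it also preserves $\eta\triangle\eta'$. By~\eqref{eq:sources}, each of $\omega_e$ and $\omega_e'$ equals a given $\omega$ with probability at most $\sum_A\phi(\omega)Z_A/Z_\emptyset\le2n\phi(\omega)$.

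The path joins the independent samples $\eta\cup\xi$ and $\eta'\cup\xi'$ of $\phi$, and there are at most $n^2$ pairs $e$. So by~\eqref{eq:edge},
\[
\phi(|F-\phi(F)|)\le\sum_e\E\big[\delta_e(\omega_e)+\delta_e(\omega'_e)\big]\le4n^3\Psi(f).
\]
Adding~\eqref{eq:within} proves the lemma.
\end{proof}

\subsection{From Clusters to Single Spins}

Let $C\subset V$ be nonempty, $\zeta\in\{\pm\}^{V\setminus C}$ and $s\in\{\pm\}$. Let $J_s(C,\zeta)$ be the probability that $\sigma\equiv s$ on $C$, that $\sigma=\zeta$ off $C$, and that $C$ is a component of the open graph restricted to $V$. For $s=-$ the last condition says that $C$ is a cluster.

For $0\le j\le n$, let $z_j(C,\zeta)$ be the configuration equal to $\zeta$ off $C$, to $-$ on $C\cap\{1,\dots,j\}$, and to $+$ on the rest of $C$. As $j$ decreases from $n$ to $0$, the set $C$ changes from $-$ to $+$ one spin at a time. The load that the clusters containing $v$ place on $z$ at stage $j$ is
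\[
\rho_{v,j}(z)=\sum_{\substack{(C,\zeta):\ v\in C\\ z_j(C,\zeta)=z}}J_-(C,\zeta).
\]

\begin{lemma}\label{lem:load}
For all $v$ and $j$ we have $\sum_z\rho_{v,j}(z)^2/\mu(z)\le1$.
\end{lemma}

\begin{proof}
Let $\kappa(C)$ be the probability that $C$ is connected when each pair $e\subset C$ is opened independently with probability $1-e^{-2\beta_e}$. Sets with $\kappa(C)=0$ contribute nothing, and we omit them. Put
\[
N(C,\zeta)=\frac1Z\exp\Big(\sum_{e\subset C}\beta_e+\sum_{\{x,y\}\subset V\setminus C}\beta_{xy}\zeta_x\zeta_y+\sum_{x\notin C}h_x\zeta_x\Big).
\]
Given the spins, all pairs between $C$ and $V\setminus C$ are closed with probability $\exp(-\sum_{x\notin C}\beta(C,x)(1+s\zeta_x))$. This cancels the interaction of $C$ with $\zeta$, and leaves
\begin{equation}\label{eq:J}
J_s(C,\zeta)=\kappa(C)\,N(C,\zeta)\,e^{-\beta(C,V\setminus C)+s\,h(C)}.
\end{equation}
Hence $J_+=e^{2h(C)}J_-$. Moreover, for fixed $C$, the function $J_-(C,\cdot)$ is proportional to the Ising model induced on $V\setminus C$.

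Write $P=\{1,\dots,j\}$ and $Q=V\setminus P$. For a configuration $z$ let
\[
U=\{x\in P:z_x=-\}\cup\{x\in Q:z_x=+\}.
\]
The terms of $\rho_{v,j}(z)$ are indexed by the sets $C$ with $v\in C\subset U$. In independent percolation on $U$, with the same probabilities as above, the component of $v$ equals $C$ with probability
\[
\lambda_z(C)=\kappa(C)e^{-2\beta(C,U\setminus C)}.
\]
These numbers sum to at most $1$. By Cauchy--Schwarz, $\rho_{v,j}(z)^2\le\sum_CJ_-(C,\zeta)^2/\lambda_z(C)$. Therefore
\begin{equation}\label{eq:CS}
\sum_z\frac{\rho_{v,j}(z)^2}{\mu(z)}\le\sum_{C\ni v}\sum_\zeta J_-(C,\zeta)\,R(C,\zeta),
\qquad R(C,\zeta)=\frac{J_-(C,\zeta)}{\mu(z)\lambda_z(C)},
\end{equation}
where $z=z_j(C,\zeta)$ in the definition of $R$.

Put $A=C\cap P$ and $B=C\cap Q$. Then
\begin{align*}
\mu(z)&=N(C,\zeta)\exp\Big(-2\beta(A,B)+h(B)-h(A)+\sum_{x\notin C}\big(\beta(B,x)-\beta(A,x)\big)\zeta_x\Big),\\
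\lambda_z(C)&=\kappa(C)\exp\Big(-\beta(C,V\setminus C)+\sum_{x\in P\setminus C}\beta(C,x)\zeta_x-\sum_{x\in Q\setminus C}\beta(C,x)\zeta_x\Big).
\end{align*}
Together with~\eqref{eq:J}, this gives
\[
\tfrac12\log R=\beta(A,B)+\sum_{x\in Q\setminus C}\beta(A,x)\zeta_x-h(B)-\sum_{x\in P\setminus C}\beta(B,x)\zeta_x.
\]
We now use~\eqref{eq:peel} twice. The first two terms sum to at most $\beta(A,Q)\le h(A)$. For the last term, put $b_x=\beta(B,x)$ for $x\in P\setminus C$ and $b_x=0$ for $x\in Q\setminus C$. Every vertex of $B$ is later than every vertex of $P$, so $0\le b_x\le h_x$. We have shown that
\[
R(C,\zeta)\le e^{2h(C)}\exp\Big(-2\sum_{x\notin C}b_x\zeta_x\Big).
\]

Let $Z'(a)$ be the partition function on $V\setminus C$ with fields $a$. The last factor has mean $Z'(h-2b)/Z'(h)$ under the induced model. Now
\[
Z'(a)=\sum_{I\subset V\setminus C}\gamma_I\prod_{x\in I}\sinh a_x\prod_{x\in V\setminus(C\cup I)}\cosh a_x,
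\qquad
\gamma_I=\sum_\zeta e^{\sum\beta_{xy}\zeta_x\zeta_y}\prod_{x\in I}\zeta_x,
\]
and expanding the exponential shows that $\gamma_I\ge0$. Since $|h_x-2b_x|\le h_x$, it follows that $Z'(h-2b)\le Z'(h)$. The right side of~\eqref{eq:CS} is therefore at most
\[
\sum_{C\ni v}\sum_\zeta e^{2h(C)}J_-(C,\zeta)=\sum_{C\ni v}\sum_\zeta J_+(C,\zeta)=\mu(\sigma_v=+)\le1. \qedhere
\]
\end{proof}

From now on put $\Lambda=50n^7$.

\begin{proposition}\label{prop:poincare}
In every peelable model on at most $n$ vertices, every $f$ satisfies
\[
\mu(|f-\mu(f)|)\le\sqrt{\Lambda\,\cE(f)}.
\]
\end{proposition}

\begin{proof}
As $\Lambda$ increases with $n$, we may assume that there are exactly $n$ vertices. The step from $z_v(C,\zeta)$ to $z_{v-1}(C,\zeta)$ flips $v$ to $+$ if $v\in C$, and does nothing otherwise. Hence
\[
\Psi(f)\le\sum_v\sum_{z:\,z_v=-}\rho_{v,v}(z)\,|f(z^v)-f(z)|,
\]
and $\rho_{v,v}(z)=\rho_{v,v-1}(z^v)$. Lemma~\ref{lem:load}, applied with $j=v$ and $j=v-1$, gives
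\[
\sum_{z:\,z_v=-}\frac{\rho_{v,v}(z)^2}{c_v(z)}\le2.
\]
By Cauchy--Schwarz, $\Psi(f)\le\sum_v\sqrt{2\cE_v(f,f)}\le\sqrt{2n\cE(f)}$. Now apply Lemma~\ref{lem:cluster}.
\end{proof}

\subsection{Changing the Field}

In the next two lemmas the models have at most $n$ vertices, and $f$ is a function with $\max f-\min f\le D$.

\begin{lemma}\label{lem:onesided}
Suppose that a model is peelable, and that either $Lf\le\eps$ everywhere or $Lf\ge-\eps$ everywhere. Then $\mu(|f-\mu(f)|)\le\sqrt{\Lambda\eps D}$.
\end{lemma}

\begin{proof}
Since $\mu(Lf)=0$, we have
\[
\cE(f)=\mu\big((\max f-f)\,Lf\big)=\mu\big((f-\min f)(-Lf)\big).
\]
In either case $\cE(f)\le\eps D$, and Proposition~\ref{prop:poincare} applies.
\end{proof}

For fixed couplings, write $\mu_a$ and $L_a$ for the measure and the generator with field vector $a$.

\begin{lemma}\label{lem:field}
Let $h'\le h$ be field vectors that satisfy~\eqref{eq:peel}. If $f$ is increasing and $|L_hf|\le\eps$, then
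\[
\mu_h(f)-\mu_{h'}(f)\le n\sqrt{\Lambda\eps D}
\qquad\text{and}\qquad
f(+)-\mu_h(f)\le n\sqrt{\Lambda\eps D}.
\]
\end{lemma}

\begin{proof}
Because $f$ is increasing, $L_af$ increases pointwise with $a$. So $L_af\le\eps$ when $h'\le a\le h$, and $L_af\ge-\eps$ when $a\ge h$. All these fields satisfy~\eqref{eq:peel}, so Lemma~\ref{lem:onesided} applies to them.

Take such an $a$ and raise one coordinate $a_u$ by any amount. The conditional means $m_\pm=\mu_a(f\mid\sigma_u=\pm)$ do not change, while $p=\mu_a(\sigma_u=+)\ge1/2$ increases. So the mean of $f$ changes by at most
\[
(1-p)|m_+-m_-|\le2p(1-p)|m_+-m_-|\le\mu_a(|f-\mu_a(f)|)\le\sqrt{\Lambda\eps D}.
\]
The middle inequality is Jensen's inequality, conditionally on $\sigma_u$. Raising the coordinates one at a time from $h'$ to $h$ proves the first bound. For the second, raise each coordinate of $h$ in turn by $t$, and let $t\to\infty$.
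\end{proof}

\subsection{Proof of the Main Result}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $M(\sigma)$ be the number of $+$ spins, and define
\[
g=\int_0^\infty\big(H_tM-\mu(M)\big)\,dt,\qquad D=g(+)-g(-).
\]
Then $g$ is increasing, and $|Lg|=|\mu(M)-M|\le n$. Also
\[
D=\E\int_0^\infty\big(M(X_t^+)-M(X_t^-)\big)\,dt,
\]
so $D$ is at least the expected meeting time of the monotone coupling. We will bound $D$. By Lemma~\ref{lem:field},
\begin{equation}\label{eq:top}
g(+)-\mu(g)\le n\sqrt{\Lambda nD}.
\end{equation}

To bound $\mu(g)-g(-)$, let $\mu^{(v)}$ be $\mu$ conditioned on $\sigma_w=-$ for all $w>v$. Then $\mu^{(0)}$ is the point mass at all $-$, and $\mu^{(n)}=\mu$.

Fix $v\ge1$. For $y\in\{\pm\}^{v-1}$ put $g_\pm(y)=g(y,\pm,-,\dots,-)$. Let $\nu^\pm$ be the law of $y$ under $\mu^{(v)}$ given $\sigma_v=\pm$. These are Ising models on $\{1,\dots,v-1\}$ with fields
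\[
h_u^\pm=h_u\pm\beta_{uv}-\sum_{w>v}\beta_{uw}\ \ge\sum_{u<w<v}\beta_{uw}.
\]
So both satisfy~\eqref{eq:peel}, and $h^-\le h^+$. Let $L^\pm$ be their generators and $H_t^+=e^{tL^+}$. For $v=1$ the state space is a single point and $L^\pm=0$.

Let $q(y)$ be the probability that an update at $v$ gives $+$ when the earlier spins are $y$ and the later spins are $-$. By~\eqref{eq:peel} the local field at $v$ is at least $\sum_{u<v}\beta_{uv}y_u$, so $q(y)+q(-y)\ge1$. Thus $q$ has mean at least $1/2$ in zero field. Since $q$ is increasing and $h^-\ge0$, we get $\nu^-(q)\ge1/2$. Define the probability measure
\[
\alpha(y)=\frac{q(y)\nu^-(y)}{\nu^-(q)}\le2\nu^-(y).
\]
We compare $\nu^+(g_+)$ with $\nu^-(g_-)$ in three steps.

\medskip\noindent\emph{Step 1: flipping $v$.}
At the configuration $(y,-,\dots,-)$, each vertex $w>v$ makes a nonnegative contribution to $Lg$. Hence
\[
L^-g_-+q\,(g_+-g_-)\le n.
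\]
Integrating against $\nu^-$ gives $\alpha(g_+-g_-)\le2n$. The same inequality gives $L^-g_-\le n$, so Lemma~\ref{lem:onesided} applies to $g_-$ under $\nu^-$. Using $\alpha\le2\nu^-$, we obtain
\begin{equation}\label{eq:step1}
\alpha(g_+)\le\nu^-(g_-)+2n+2\sqrt{\Lambda nD}.
\end{equation}

\medskip\noindent\emph{Step 2: holding $v$ fixed.}
Start from $\mu^{(v-1)}$, update $v$ once, and then run only the updates at the vertices $u<v$ for time $t$. Call the resulting law $\pi_t$, and put $\varphi_t=\pi_t/\mu$. The density $\mu^{(v-1)}/\mu$ is a multiple of the indicator of a decreasing event. An update at $u$ replaces a density $\varphi$ by $\mu(\varphi\mid\sigma_{V\setminus u})$. So $\varphi_t$ is decreasing. By~\eqref{eq:dirichlet},
\[
n\ge\pi_t(Lg)=\sum_u\sum_{z:\,z_u=-}c_u(z)\big(\varphi_t(z)-\varphi_t(z^u)\big)\big(g(z^u)-g(z)\big),
\]
and every term is nonnegative. The terms with $u<v$ and $z_v=+$ sum to the time derivative of
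\[
\pi_t\big(g\,1_{\{\sigma_v=+\}}\big)=\nu^-(q)\,\alpha(H_t^+g_+).
\]
That derivative is therefore at most $n$, and so
\begin{equation}\label{eq:step2}
\alpha(H_t^+g_+)\le\alpha(g_+)+2nt.
\end{equation}

\medskip\noindent\emph{Step 3: letting the earlier vertices respond.}
For $T>0$ put $f=\frac1T\int_0^TH_t^+g_+\,dt$. This function is increasing, its range has length at most $D$, and $\nu^+(f)=\nu^+(g_+)$. Moreover $|L^+f|=|H_T^+g_+-g_+|/T\le D/T$. Lemma~\ref{lem:field}, with the fields $h^-\le h^+$, gives
\[
\nu^+(g_+)\le\nu^-(f)+nD\sqrt{\Lambda/T}.
\]
The FKG inequality for $q$ and $f$ gives $\nu^-(f)\le\alpha(f)$. By~\eqref{eq:step2}, $\alpha(f)\le\alpha(g_+)+nT$. Combining these bounds with~\eqref{eq:step1},
\begin{equation}\label{eq:stage}
\nu^+(g_+)-\nu^-(g_-)\le nD\sqrt{\Lambda/T}+nT+2n+2\sqrt{\Lambda nD}.
\end{equation}

\medskip
Now $\mu^{(v-1)}(g)=\nu^-(g_-)$, while $\mu^{(v)}(g)$ is a convex combination of $\nu^-(g_-)$ and $\nu^+(g_+)$. So the right side of~\eqref{eq:stage} bounds $\mu^{(v)}(g)-\mu^{(v-1)}(g)$. Summing over $v$ and adding~\eqref{eq:top},
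\[
D\le n^2D\sqrt{\Lambda/T}+n^2T+2n^2+3n\sqrt{\Lambda nD}.
\]
Take $T=16n^4\Lambda$. The first term is then $D/4$, and the last is at most $D/4+9n^3\Lambda$. Hence
\[
D\le2\big(16n^6\Lambda+2n^2+9n^3\Lambda\big)\le54n^6\Lambda=2700\,n^{13}.
\]
Updates occur at total rate $n$, so the expected number of updates until $X^+$ and $X^-$ meet is at most $2700\,n^{14}$. By Markov's inequality, they fail to meet within $15000\,n^{14}$ steps with probability at most $0.18<1/(2e)$.
\end{proof}

This also completes the proof of Theorem~\ref{thm:degenerate}.

\subsection{Blocks in the Random Graph}

For the rest of the paper the model is homogeneous, $h\ge\beta$, and $\theta=\tanh\beta$ satisfies $d\theta<1$. Constants may depend on $d$, $\beta$ and $h$. For a vertex set $W$, let $\partial W$ be the set of vertices outside $W$ that have a neighbor in $W$. For $v\in W$ and $u\in\partial W$, let $a_u$ be the largest change in the conditional probability of $\sigma_v=+$ between two boundary conditions that differ only at $u$.

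We use two known results. The first holds on any graph and for any fields:
\begin{equation}\label{eq:paths}
a_u\le\sum_\Gamma\theta^{|\Gamma|}.
\end{equation}
Here $\Gamma$ ranges over the self-avoiding paths from $v$ to $u$ whose other vertices lie in $W$, and $|\Gamma|$ is the number of edges. To see this, pass to Weitz's tree of self-avoiding walks~\cite{Weitz} and flip the copies of $u$ one at a time. A copy at depth $\ell$ changes the marginal at the root by at most $\theta^\ell$; see \cite[Lemma 4.1]{BKMP} and the proof of \cite[Lemma 2.8]{MS09}.

The second is the local-to-global theorem of Mossel and Sly. It is stated for balls in \cite[Theorem 3]{MS13}. The proof does not use their shape, and the version for general sets is given in the concluding section of that paper.

\begin{proposition}[\cite{MS13}]\label{prop:MS}
Suppose that every vertex $v$ lies in a set $W$ such that $|W\cup\partial W|\le N$, the continuous time mixing time on $W$ is at most $T$ under every boundary condition, and $\sum_{u\in\partial W}a_u\le1/4$. Then with probability at least $7/8$ the chains $X^+$ and $X^-$ meet by time $T\lceil\log8N\rceil(3+\lceil\log_2n\rceil)$.
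\end{proposition}

Balls are not suitable for our purpose, since a $-$ boundary condition can cancel the field around a nearby vertex of large degree. We will place the boundary only at the far ends of small, thin subtrees.

Fix $d_1>\max(d,1)$ with $d_1\theta<1$. For a rooted tree of depth at most $r$, let $Y$ be its number of vertices and $Z_r$ the number at depth $r$. Call the tree \emph{good} if
\[
Y\le Y_0\qquad\text{and}\qquad2Z_r\theta^{r-1}\le\theta.
\]
Let $Z^*=0$ for a good tree and $Z^*=Z_r$ otherwise. Both $Y$ and $Z^*$ can only increase when vertices are added.

We choose the constants $r\ge2$ and $Y_0$ so that $\E Z^*\le1/4$ for the first $r$ generations of a Galton--Watson tree with Poisson$(d_1)$ offspring. This is possible because $\sup_r\E\exp(Z_r/d_1^r)<\infty$ \cite[Theorem 2.3]{MS09}. Indeed, with $x=\theta^{2-r}/2$,
\[
\E[Z_r;\,Z_r>x]\le x^{-j}\,\E Z_r^{j+1}\le C_j\big(d_1(d_1\theta)^j\big)^r.
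\]
For a large fixed $j$ this tends to $0$ as $r\to\infty$. Choose $r$ to make it at most $1/8$, and then choose $Y_0$ so that $\E[Z_r;\,Y>Y_0]\le1/8$.

Let $R=\lceil3\log\log n/\log(1/(d_1\theta))\rceil$. Given $v$, we grow a tree $\cT\subset G$ rooted at $v$. To \emph{expand} a vertex is to attach, as its children, all its neighbors that are not yet in $\cT$.
\begin{itemize}
\item Expand all vertices of depth less than $R$, in breadth first order. Call the vertices of depth $R$ \emph{checkpoints}.
\item While there is an unexpanded checkpoint $x$, grow $r$ generations below it in breadth first order. Call the resulting tree $\cT_x$. If $\cT_x$ is good, its vertices of depth $r$ are never expanded. Otherwise they become checkpoints.
\end{itemize}
Let $W$ be the set of expanded vertices at the end. Then $\partial W$ is the set of remaining vertices of $\cT$. All of them are at distance more than $R$ from $v$ in $G$.

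\begin{lemma}\label{lem:geometry}
There is $N=O(d_1^R\log^2n)$ such that, with high probability, the following holds for every $v$. The tree $\cT$ has at most $N$ vertices, and $G$ has at most one further edge among them.
\end{lemma}

\begin{proof}
Given the past, the number of children at each expansion is dominated by $\mathrm{Bin}(n,d/n)$. For large $n$ this is dominated by Poisson$(d_1)$. Since $d<d_1$, Chernoff's bound applied to successive generations shows that generation $j$ has at most $d_1^j\log^2n$ vertices for all $j\le R$, except with probability $e^{-\Omega(\log^2n)}$. Put $s=\lceil d_1^R\log^2n\rceil$. The first phase then produces $O(s)$ vertices and at most $s$ checkpoints.

The successive trees $\cT_x$ can be coupled to be subtrees of independent Poisson$(d_1)$ trees with $r$ generations. Let $Y_i$ and $Z_i^*$ be the values of $Y$ and $Z^*$ for these larger trees. They have finite exponential moments. If more than $2s$ checkpoints are expanded, then $\sum_{i\le2s}Z_i^*>s$, whereas this sum has mean at most $s/2$. By Cram\'er's bound this has probability $e^{-\Omega(s)}$. In the same way $\sum_{i\le2s}Y_i=O(s)$, except with probability $e^{-\Omega(s)}$. This gives the size bound.

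Every pair examined during the exploration is either an edge of $\cT$ or a non-edge of $G$. Given the exploration, the other pairs are edges independently with probability $d/n$. So when $\cT$ has at most $N$ vertices, two further edges occur with probability at most $N^4d^2/n^2$. As $N$ is polylogarithmic, a union bound over $v$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:local}
On the event of Lemma~\ref{lem:geometry}, the continuous time mixing time on each $W$ is $O(N^{14})$, uniformly in the boundary condition.
\end{lemma}

\begin{proof}
We use a standard comparison. Reweighting a measure by a positive function whose maximum is at most $b$ times its minimum changes $\tau$ by a factor of at most $b$. This holds because $\Var(f)$ and $\cE_u(f,f)$ are the minima of $\mu((f-\psi)^2)$ over constants $\psi$ and over functions $\psi$ not depending on $\sigma_u$, respectively. At the cost of a factor $e^{2\beta}$ in $\tau$, we may therefore delete the extra edge. Let $\nu$ be the resulting measure on $\{\pm\}^W$ under a fixed boundary condition.

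For a checkpoint $x$ with $\cT_x$ good, let $U_x=\cT_x\cap W$. The \emph{core} $W^\circ$ is obtained from $W$ by removing all the sets $U_x\setminus\{x\}$. For the other core vertices put $U_x=\{x\}$. The core is a tree. The sets $U_x$, for $x\in W^\circ$, partition $W$, and each has at most $Y_0$ vertices. Since $r\ge2$, no core vertex is adjacent in $\cT$ to $\partial W$.

Let $\cT_x$ be good, and let $y$ be a child of $x$. Let $m_y$ be the mean of $\sigma_y$ in the model on the subtree rooted at $y$, under the given boundary condition. With the all $+$ boundary condition this mean would be at least $\tanh h\ge\theta$. The subtree has at most $Z_r$ boundary vertices, all at distance $r-1$ from $y$. So by~\eqref{eq:paths},
\[
m_y\ge\theta-2Z_r\theta^{r-1}\ge0.
\]
Summing out this subtree adds $\tanh^{-1}(\theta m_y)\ge0$ to the field at $x$. The marginal of $\nu$ on the core is thus an Ising model on a tree, with couplings $\beta$ and all fields at least $\beta$. It is peelable, so Theorem~\ref{thm:general} bounds its relaxation time by $\tau^\circ=O(N^{13})$. Write $\cE_x^\circ$ for the terms of its Dirichlet form.

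Given $f$, put $\bar f=\nu(f\mid\sigma_{W^\circ})$ and $f_x=\nu(f\mid\sigma_{W\setminus U_x})$. Conditionally on the core, the spins on the sets $U_x\setminus\{x\}$ are independent, and the law on each depends only on $\sigma_x$. So the Efron--Stein inequality gives
\[
\nu\big((f-\bar f)^2\big)\le\sum_x\nu\big((f-f_x)^2\big).
\]
For the same reason $\nu(f_x\mid\sigma_{W^\circ})$ does not depend on $\sigma_x$. Therefore
\[
\cE^\circ_x(\bar f,\bar f)\le\nu\Big(\big(\bar f-\nu(f_x\mid\sigma_{W^\circ})\big)^2\Big)\le\nu\big((f-f_x)^2\big).
\]
Finally, comparison with a product measure on $U_x$ gives $\nu((f-f_x)^2)\le e^{2\beta Y_0}\sum_{u\in U_x}\cE_u(f,f)$. Altogether,
\[
\Var(f)=\Var(\bar f)+\nu\big((f-\bar f)^2\big)\le(\tau^\circ+1)\,e^{2\beta Y_0}\,\cE(f).
\]
So the relaxation time on $W$ is $O(N^{13})$. The block meets at most $N$ edges and $h$ is fixed, so every configuration on it has probability at least $e^{-O(N)}$. The bound on the mixing time follows.
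\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The case $h<\beta$ was treated in the introduction. Let $h\ge\beta$, and work on the event of Lemma~\ref{lem:geometry}. The graph on $W\cup\partial W$ has at most one cycle. So at most two self-avoiding paths in it join $v$ to a given $u\in\partial W$, and each has length more than $R$. By~\eqref{eq:paths},
\[
\sum_{u\in\partial W}a_u\le2N\theta^R=O\big((d_1\theta)^R\log^2n\big)=O(1/\log n).
\]
By Proposition~\ref{prop:MS} and Lemma~\ref{lem:local}, with probability at least $7/8$ the monotone coupling meets by a time $t=O(N^{14}\log N\log n)$. This is polylogarithmic in $n$. With probability $1-o(1)$ there are at most $2nt$ updates by time $t$. Since $1/8<1/(2e)$, we conclude that $\tau_{mix}\le2nt$ for large $n$.
\end{proof}

\end{document}
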